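# Large Deviations Performance of Universal Predictors for Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exponential decay of the probability of excess cumulative loss when the predictor does not know the source. The sources are finite-alphabet Markov chains of arbitrary finite order with positive transition probabilities, and the loss is bounded. For the class of sources whose informed exponents lie above a given convex curve, we find the best exponent that a single predictor can guarantee. The answer is a single-letter formula, and it yields a zero–one law. If the loss is convex, one predictor attains the informed exponent of every source, up to an arbitrarily small change of level. Otherwise, at every nontrivial level, no predictor attains any fixed positive fraction of it for all sources. We also find the exact increase of level that restores the full exponent. For binary sources of a given order under Hamming loss, we compute the exponent of the majority predictor and show that no horizon-free predictor dominates it.

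## 1 Introduction

Suppose that the symbols of a Markov source are predicted one at a time, and that a predictor is judged by how fast the probability of a large cumulative loss decays. Sabbag and Merhav [1] studied finite-memory predictors under this large deviations (LD) criterion. They showed that memory beyond the order of the source is useless, and they designed nearly optimal periodic predictors. Their design requires the transition probabilities. Under the expected-loss criterion, this knowledge is asymptotically worthless [2]. Here we determine what it is worth under the LD criterion.

The closest earlier result is due to Merhav, Feder and Gutman [3, Sec. III]. For binary memoryless sources, they showed that the majority predictor has the optimal exponent at levels close enough to the minimum error rate. Merhav [4] gave sufficient conditions for universal optimality of exponential moments over memoryless sources. Frey, Manton and Zhu [5] recently proved high-probability regret bounds for dependent sources, but these do not determine excess-loss exponents.

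Our main result, Theorem 1, gives the exact minimax exponent over Markov sources of all orders, for any bounded loss. Theorem 2 deduces that the attainable fraction of the informed exponent, in the competitive minimax sense of [6], is all or nothing. Under Hamming loss, for example, the informed exponent at a level $u<1/2$ can be attained universally at any level above $2u$, and no fraction of it can be attained below $2u$. The failure is caused by memory: for binary memoryless sources, half of the exponent is attainable at the same level (Remark 3). Theorem 3 extends the analysis of [3] to all levels below one and to binary sources of any given order.

The direct parts of Theorems 1 and 2 use exponential weighting of experts [7], [8], [9], and the factor two is that of the weighted majority algorithm [7]. The main work is the converse. It combines randomly drawn experts, familiar from individual-sequence lower bounds [8], [9], with approachability [10] implemented by gradient ascent [11], [12]. The new step is to turn each expert into a Markov source on which that expert has a prescribed exponent curve.

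## 2 Notations and Conventions

The source alphabet $\mathcal X$ has size $A\ge2$. The prediction alphabet $\hat{\mathcal X}$ is a finite set or, more generally, a compact metric space. The loss $\rho:\mathcal X\times\hat{\mathcal X}\to[0,1]$ is continuous. Put

$$d_0=\min_{y,a}\rho(y,a),\qquad d_1=\min_a\max_y\rho(y,a).$$

Levels in $(d_0,d_1)$ are called *nontrivial*. Let $\mathcal K\subset\mathbb R^{\mathcal X}$ be the convex hull of the vectors $\rho(\cdot,a)$. The loss is *convex* if for every $z\in\mathcal K$ some $a$ satisfies $\rho(\cdot,a)\le z$ coordinatewise.

A *Markov source* always has finite order and strictly positive transition probabilities. The symbols before time 1 are fixed. Their choice changes the law of $X_1^n$ only by bounded factors. Terms $O(1)$ are bounded uniformly in $n$, in the source sequence and in the predictor.

For a context $s\in\mathcal X^k$, let $sy$ be the context that results when $y$ is emitted. By the Perron–Frobenius theorem, every $\theta:\mathcal X^k\times\mathcal X\to\mathbb R$ can be written as $\theta(s,y)=\ln P_\theta(y|s)+p(\theta)+\chi(s)-\chi(sy)$, where $P_\theta$ is a Markov source and $p(\theta)$ is a constant. Hence

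$$\ln P_\theta(x_1^n)=\sum_{t=1}^n\theta(x_{t-k}^{t-1},x_t)-np(\theta)+O(1).\tag{2.1}$$

A *predictor* chooses $\hat x_t$ from $x_1^{t-1}$. It may use independent randomization and may depend on the horizon $n$. If it does not depend on $n$, it is *horizon-free*. Its loss is $L_n=\sum_{t\le n}\rho(X_t,\hat X_t)$, and its exponent on a source $P$ is

$$\mathcal E(P,d)=\liminf_{n\to\infty}-\frac1n\ln P\{L_n\ge nd\}.$$

The *informed exponent* $\mathcal J_P(d)$ is the supremum of $\mathcal E(P,d)$ over deterministic finite-memory predictors that vary periodically in time. In the setting of [1], such predictors approach the best time-varying finite-memory performance [1, Thms. 1, 2]. Our proofs use only the definition. We write $L_n^F$ for the loss of such a predictor $F$.

## 3 Prediction Exponent of Universal Predictors

A *profile* is a continuous convex function $J:[0,1]\to[0,\infty)$ that vanishes on $[0,r]$ for some $r>d_0$. Let $\mathcal P(J)$ be the class of Markov sources, of all orders, with $\mathcal J_P(u)\ge J(u)$ for all $u$. For $\xi,\lambda\ge0$, put $J^*(\lambda)=\max_{u}[\lambda u-J(u)]$ and

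$$G(\xi,\lambda)=\max_{z\in\mathcal K}\ \max_Q\ \min_a\ \ln\sum_yQ(y)e^{\xi\rho(y,a)-\lambda z(y)},\tag{3.1}$$

where $Q$ ranges over distributions on $\mathcal X$. Define

$$U_J(d)=\sup_{\xi,\lambda\ge0}\big[\xi d-J^*(\lambda)-G(\xi,\lambda)\big].\tag{3.2}$$

**Theorem 1.** *For every profile $J$ and every $d\in[0,d_1)$,*

$$\sup_{\text{predictors}}\ \inf_{P\in\mathcal P(J)}\mathcal E(P,d)=U_J(d).$$

*Moreover, for every $\eta>0$ there is a finite subset of $\mathcal P(J)$ on which every predictor has $\min_P\mathcal E(P,d)\le U_J(d)+\eta$.*

We prove the converse part first, and then design predictors that approach $U_J(d)$.

### 3.1 Proof of the Converse Part

Taking $Q$ uniform gives $G(\xi,\lambda)\ge\xi d_1-\lambda-\ln A$. Also $J^*(\lambda)\ge\lambda-J(1)$. Thus the convex function $U_J$ lies between $0$ and $J(1)+\ln A$ on $(-\infty,d_1]$, and it is continuous below $d_1$.

Fix $d'\in(d,d_1)$ and $\delta\in(0,1)$. It suffices to find finitely many sources in $\mathcal P(J)$ such that every predictor has exponent at most $U_J(d')+7\delta$ on one of them.

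**Step 1: parameters.** Interpolate $J$ linearly on a fine mesh containing $r$, and add $\frac\delta2(u-d_0)_+$. The resulting function $\tilde J$ is convex, nondecreasing and Lipschitz. With $\epsilon=\delta(r-d_0)/2$, it satisfies

$$\tilde J(d_0)=0,\qquad J\le\tilde J\le J+\delta,\qquad \tilde J\ge J+\epsilon\ \text{ on }[r,1].$$

Define $\tilde U$ by (3.2) with $\tilde J$ and $d'$, so that $\tilde U\le U_J(d')+\delta$. Choose $\Xi$ larger than both the Lipschitz constant of $\tilde J$ and $2(\tilde U+4)/(d'-d)$.

Let $\mathcal G$ be a finite $\delta$-net of $[0,\Xi]^2$ in the $\ell_1$ norm. For each $\gamma=(\xi,\lambda)\in\mathcal G$, choose $z_\gamma\in\mathcal K$ and a strictly positive $Q_\gamma$ such that

$$\ln\sum_yQ_\gamma(y)e^{\xi\rho(y,a)-\lambda z_\gamma(y)}\ge G(\xi,\lambda)-\delta\quad\text{for all }a.\tag{3.3}$$

Let $\mu_\gamma$ be a finitely supported distribution on $\hat{\mathcal X}$ whose mean loss vector is $z_\gamma$.

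Name two source symbols $0$ and $1$ so that $\rho(0,a_0)=d_0$ for some $a_0$. A *frame* is the word $0^{b+1}1$ followed by $b+1$ slots. Each slot consists of $b$ symbols and then a $1$. The first slot encodes an element of $\mathcal G$, the *label* of the frame. The other slots hold $b^2$ arbitrary symbols, the *payload*.

Let $T$ be the frame length and put $\alpha=1-b^2/T$. Choose $b$ so large that

$$A^b\ge|\mathcal G|,\qquad \Xi(\alpha+1/b)\le\delta,\qquad\alpha\ln A\le\delta,\qquad\alpha\le(d'-d)/2.$$

A *group* consists of $m$ consecutive frames, where $2\Xi/\sqrt m\le\delta$. Let $w=m^2T$, the length of $m$ groups.

In a concatenation of frames, $0^{b+1}$ occurs only at the start of a frame. Any subword of length $2T$ therefore determines the position of the next symbol in its frame. If that position is in the payload, the subword also determines the label. We then call the subword a *payload context* with that label.

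**Step 2: the sources.** Define a positive kernel $W$ of order $2T$ as follows. At a payload context with label $\gamma$, it equals $Q_\gamma$. At the context $0^{2T}$, it gives probability $e^{-\epsilon}$ to the symbol $0$. At all other contexts it is uniform.

Draw a prediction function $F:\mathcal X^{2T}\to\hat{\mathcal X}$ at random. At a payload context with label $\gamma$ its value has law $\mu_\gamma$, independently across contexts. Elsewhere its value is $a_0$. Only finitely many functions $F$ can occur.

Let $\ell_t^F$ be the average loss of $F$ over the times $t-w+1,\dots,t$. The quantity $\ln W(x_t|x_{t-2T}^{t-1})-\tilde J(\ell^F_t)$ is a function $\theta_F$ of finitely many recent symbols. Let $P_F$ be the associated Markov source. By (2.1),

$$P_F(x_1^n)=W(x_1^n)\exp\Big\{-\sum_{t=1}^n\tilde J(\ell_t^F)-np(\theta_F)+O(1)\Big\}.\tag{3.4}$$

Summing over $x_1^n$ shows that $p(\theta_F)\le0$. Evaluating at the all-zero sequence shows that $p(\theta_F)\ge-\epsilon$.

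If $L_n^F\ge nu$, then $\sum_t\ell_t^F\ge nu-w$, and Jensen's inequality gives $\sum_t\tilde J(\ell_t^F)\ge n\tilde J(u)-O(1)$. By (3.4), $\mathcal J_{P_F}(u)\ge\tilde J(u)-\epsilon\ge J(u)$ for $u\ge r$. Since $J$ vanishes below $r$, every $P_F$ belongs to $\mathcal P(J)$.

**Step 3: a change of measure.** Fix a deterministic predictor, and let $n$ be a multiple of $mT$. We define a law $R$ on concatenations of frames. It depends on the predictor but not on $F$.

At a payload position of a frame with label $\gamma=(\xi,\lambda)$, draw the symbol from

$$R_t(y)\propto Q_\gamma(y)e^{\xi\rho(y,\hat x_t)-\lambda z_\gamma(y)}.$$

Put $\kappa_t=\ln[R_t(x_t)/Q_\gamma(x_t)]$. Let $\bar\kappa$, $\bar\rho$ and $\bar z$ be the averages of $\kappa_t$, $\rho(x_t,\hat x_t)$ and $z_\gamma(x_t)$ over the payload. The completed frame defines the function

$$\varphi(\xi',\lambda')=\bar\kappa+\xi'(d'-\bar\rho)+\lambda'\bar z-\tilde J^*(\lambda').$$

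It is concave and 1-Lipschitz in each variable. By (3.3), whatever symbols were drawn,

$$\varphi(\gamma)\le\xi d'-\tilde J^*(\lambda)-G(\xi,\lambda)+\delta\le\tilde U+\delta.\tag{3.5}$$

To choose the labels we use the following property of projected gradient ascent [12]. Let $\varphi_1,\dots,\varphi_m$ be any concave functions on $[0,\Xi]^2$ that are 1-Lipschitz in each variable. The algorithm produces points $\zeta_j$, each depending only on $\varphi_1,\dots,\varphi_{j-1}$, with

$$\max_\zeta\sum_j\varphi_j(\zeta)\le\sum_j\varphi_j(\zeta_j)+2\Xi\sqrt m.$$

Run it afresh in every group, and label the $j$th frame by a point of $\mathcal G$ within $\delta$ of $\zeta_j$. This completes the definition of $R$.

Let $\bar\kappa_i,\bar\rho_i,\bar z_i$ be the payload averages over group $i$. The slopes of $\tilde J$ lie in $[0,\Xi]$, so maximizing over $\lambda'$ recovers $\tilde J$. With (3.5), we get, for every group and every outcome,

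$$\bar\kappa_i+\tilde J(\bar z_i)+\Xi(d'-\bar\rho_i)_+\le\tilde U+3\delta.\tag{3.6}$$

Let $\Omega$ be the set of outcomes with $\sum_t\kappa_t\ge-1$, where the sum runs over payload positions. Since $E_R\exp\{-\sum_t\kappa_t\}=1$, we have $R(\Omega)\ge1-1/e$. On $\Omega$ and for large $n$, averaging (3.6) shows that the mean of the $\bar\rho_i$ is at least $d'-(\tilde U+4)/\Xi$. Our choices of $\Xi$ and $\alpha$ then give

$$L_n\ge nd\quad\text{on }\Omega.\tag{3.7}$$

For $x\in\Omega$ we also have

$$\ln\frac{W(x)}{R(x)}=-\sum_t\kappa_t-\alpha n\ln A+O(1)\ge-mT\sum_i\bar\kappa_i-\delta n-O(1).\tag{3.8}$$

The inequality uses $\sum_t\kappa_t=(1-\alpha)mT\sum_i\bar\kappa_i\ge-1$.

**Step 4: averaging over the sources.** Fix $x\in\Omega$, and let $u_i$ be the average loss of $F$ over group $i$. The payload contexts within a frame are distinct. The losses of $F$ there are thus independent, with means $z_\gamma(x_t)$. Hence $E_F|u_i-\bar z_i|\le1/b+\alpha$ for $i>2$.

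If $t$ lies in group $i>m$, then $\ell_t^F\le\frac1m(u_{i-m+1}+\dots+u_i)+\frac1m$. Convexity and the Lipschitz bound give

$$E_F\sum_t\tilde J(\ell_t^F)\le mT\sum_i\tilde J(\bar z_i)+2\delta n+O(1).$$

Apply Jensen's inequality to (3.4), and use $p(\theta_F)\le0$, (3.8) and (3.6). We obtain

$$E_FP_F(x)\ge R(x)\exp\{-n(\tilde U+6\delta)-O(1)\}.$$

Summing over $\Omega$ and using (3.7),

$$E_FP_F\{L_n\ge nd\}\ge\exp\{-n(\tilde U+6\delta)-O(1)\}.$$

This bound is uniform over deterministic predictors, so it holds for randomized ones as well. One of the finitely many sources $P_F$ satisfies it for infinitely many $n$. On that source, $\mathcal E(P_F,d)\le U_J(d')+7\delta$. ∎

### 3.2 Predictor Design

Enumerate the periodic finite-memory predictors with values in a countable dense subset of $\hat{\mathcal X}$, and call them experts. Given $\xi,\lambda\ge0$, proceed as follows.

1. During the times $2^i\le t<2^{i+1}$, run exponential weighting afresh on the first $i+1$ experts. Let $z_t\in\mathcal K$ be the weighted average of their loss vectors at time $t$.

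2. Draw $\hat x_t$ from a finitely supported distribution $\nu_t$ such that
$$\sum_a\nu_t(a)e^{\xi\rho(y,a)}\le e^{G(\xi,\lambda)+\lambda z_t(y)}\quad\text{for all }y.\tag{3.9}$$

The distribution $\nu_t$ exists by the minimax theorem, applied to (3.1) with $z=z_t$.

Exponential weighting on $N$ experts, tuned for $\tau$ rounds, has regret at most $\sqrt{(\tau/2)\ln N}$ throughout those rounds [9, Thm. 2.2]. By this bound and density, every periodic finite-memory $F$ satisfies

$$Z_n:=\sum_{t\le n}z_t(x_t)\le L_n^F+o(n),\tag{3.10}$$

uniformly in the source sequence.

Let $P\in\mathcal P(J)$. By (3.10) and the continuity of $J$, we have $P\{Z_n\ge nu\}\le e^{-nJ(u)+o(n)}$ for every $u$. Splitting $[0,1]$ into short intervals gives $Ee^{\lambda Z_n}\le e^{nJ^*(\lambda)+o(n)}$. Given the source sequence, the predictions are independent, so (3.9) yields

$$Ee^{\xi L_n}\le\exp\{n[G(\xi,\lambda)+J^*(\lambda)]+o(n)\}.$$

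Chernoff's bound gives $\mathcal E(P,d)\ge\xi d-J^*(\lambda)-G(\xi,\lambda)$ for all $P\in\mathcal P(J)$. Taking the supremum over $\xi,\lambda$ completes the proof of Theorem 1. ∎

## 4 A Zero–One Law

We now ask how much of the informed exponent at a level $u$ can be secured, for all Markov sources, at a level $d$. Define

$$g(\lambda)=\max_{z\in\mathcal K}\min_a\max_y[\rho(y,a)-\lambda z(y)],\qquad\Phi(u)=\inf_{\lambda\ge0}[\lambda u+g(\lambda)].$$

**Theorem 2.** *Let $d_0<u<d_1$.*

*(i) If $d>\Phi(u)$, one deterministic horizon-free predictor has $\mathcal E(P,d)\ge\mathcal J_P(u)$ for every Markov source $P$.*

*(ii) If $0\le d<\Phi(u)$, then for every $C$ there are finitely many Markov sources, each with $\mathcal J_P(u)\ge C$, such that every predictor has $\mathcal E(P,d)\le1+\ln A$ on one of them.*

*(iii) If the loss is convex, then $\Phi(u)=u$, and the same predictor serves in (i) for all $u$ and $d$. Otherwise $\Phi(u)>u$, and there is no $c>0$ for which some predictor has $\mathcal E(P,u)\ge c\mathcal J_P(u)$ for all Markov sources $P$.*

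*Proof.* (i) Choose $\lambda$ with $\lambda u+g(\lambda)<d$. With $z_t$ as in Section 3.2, predict a symbol $a$ such that $\rho(\cdot,a)\le\lambda z_t+g(\lambda)$. By (3.10), $L_n\le\lambda L_n^F+ng(\lambda)+o(n)$ for each $F$. For large $n$, the event $L_n\ge nd$ therefore implies $L_n^F\ge nu$.

(ii) Taking $z=\rho(\cdot,a_0)$ gives $g(\lambda)\ge(1-\lambda)d_0$. Taking for $z$ the loss vector of a prediction that attains $d_1$ gives $g(\lambda)\ge(1-\lambda)d_1$. Hence

$$\lambda u+g(\lambda)-u\ge\max\{(\lambda-1)(u-d_0),\ (1-\lambda)(d_1-u)\}.\tag{4.1}$$

Thus $u\le\Phi(u)\le g(0)=d_1$. Being concave, $\Phi$ is continuous on $(d_0,d_1)$, so some $r\in(d_0,u)$ has $\Phi(r)>d$.

We may take $C>0$. Let $J(v)=C(v-r)_+/(u-r)$, so that $J(u)=C$ and $J^*(\lambda)\ge\lambda r$. For $\xi>0$, a uniform $Q$ gives $G(\xi,\lambda)\ge\xi g(\lambda/\xi)-\ln A$. The bracket in (3.2) is therefore at most $\xi(d-\Phi(r))+\ln A\le\ln A$. The case $\xi=0$ follows by continuity. So $U_J(d)\le\ln A$, and Theorem 1 applies with $\eta=1$.

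(iii) The right side of (4.1) is positive for $\lambda\ne1$ and tends to infinity with $\lambda$. Since $g$ is continuous, $\Phi(u)=u$ holds exactly when $g(1)\le0$, which is the definition of a convex loss. In that case use $\lambda=1$ in (i). Otherwise use $d=u$ in (ii). ∎

For a finite prediction alphabet, as in [1], convexity means that one prediction is best for every source symbol. To see this, let $z$ be a minimal loss vector and $z'$ any other. Along some sequence $t\downarrow0$, the vector $(1-t)z+tz'$ dominates one fixed loss vector. By minimality this vector is $z$, so $z'\ge z$. Every other loss with a finite prediction alphabet falls on the negative side of Theorem 2.

**Remark 1.** For Hamming loss, $\mathcal K$ consists of the vectors $1-\mu$, where $\mu$ is a distribution on $\mathcal X$. Predicting a mode of $\mu$ shows that $g(\lambda)\le(1-\lambda/2)_+$. Point masses and uniform laws on two symbols give equality. Hence $\Phi(u)=\min\{2u,1\}$.

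If also $A=2$, the maximum over $Q$ in (3.1) occurs at a point mass or where the two predictions tie. This gives $G(\xi,\lambda)=[\ln\frac{1+e^\xi}2-\frac\lambda2]_+$. By the minimax theorem, for $0<d<1$,

$$U_J(d)=\min_{d\le\beta\le1}\Big[J(\beta/2)+\beta D_+\big(d/\beta\,\big\|\,\tfrac12\big)\Big].$$

Here $D_+(a\|q)$ is the binary divergence for $a\ge q$, and zero otherwise. For $d\le1/2$, take a steep profile that vanishes up to $r$, put $\beta=2r$, and let $r\uparrow d$. We obtain finite classes whose informed exponents at level $d$ are all arbitrarily large, while the minimax exponent at that level is arbitrarily small.

**Remark 2.** The sources of Section 3.1 have high order, but a severe loss already occurs for two binary first-order chains under Hamming loss. Let $d=\frac12+\delta$ with $0<\delta<\frac12$, and let $K\ge\ln2$. The source $P_1$ repeats its last symbol with probability $e^{-K}$. The source $P_2$ emits a fair bit after a $0$, and repeats a $1$ with probability $e^{-K}$. Predicting a change gives $\mathcal J_{P_1}(d)\ge dK-\ln2$. Always predicting $0$ gives $\mathcal J_{P_2}(d)\ge2\delta K-\ln2$.

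Against a deterministic predictor, emit $0$ after a $1$, and contradict the prediction after a $0$. If this sequence has $\sigma$ transitions $00$, then $L_n\ge(n+\sigma-1)/2$. If $\sigma\ge2\delta n+1$, the loss is at least $nd$, and the sequence has $P_2$-probability at least $2^{-n}$. Otherwise, replace its last $\lceil2\delta n\rceil+1$ symbols by mispredicted ones. The loss is again at least $nd$, and the $P_1$-probability is at least $2^{-n}e^{-K(4\delta n+3)}$.

For a randomized predictor, one of these cases has probability at least $1/2$. So every predictor has $\mathcal E(P_2,d)\le\ln2$ or $\mathcal E(P_1,d)\le4\delta K+\ln2$. Letting $K\to\infty$, the fraction attainable over binary first-order sources at level $\frac12+\delta$ is at most $8\delta$.

## 5 Prediction Exponent of the Majority Predictor

Since the informed exponent is out of reach, we look for a source-by-source guarantee that cannot be improved. In this section $\mathcal X=\hat{\mathcal X}=\{0,1\}$, the loss is Hamming, and the order $k\ge0$ is fixed. The *majority predictor* [3] outputs the symbol that has most often followed the current context, with ties broken arbitrarily.

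For $v\in\mathbb R^2$ and $\xi\ge0$, put

$$M_\xi(v)=\ln\max\Big\{e^{\max v}+e^{\xi+\min v},\ (1+e^\xi)e^{(v_0+v_1)/2}\Big\}.$$

The second term attains the maximum exactly when $|v_0-v_1|\le2\xi$. Given $\theta:\mathcal X^k\times\mathcal X\to\mathbb R$, consider the equation

$$\Gamma+h(s)=M_\xi\big(\theta(s,0)+h(s0),\ \theta(s,1)+h(s1)\big),\qquad s\in\mathcal X^k.\tag{5.1}$$

We show below that it determines a unique number $\Gamma=\Gamma(\theta,\xi)$. For a source $P$, write $\Gamma_P(\xi)=\Gamma(\ln P,\xi)$ and

$$V_P(d)=\sup_{\xi\ge0}[\xi d-\Gamma_P(\xi)].$$

**Theorem 3.** *(i) The majority predictor has $\mathcal E(P,d)=V_P(d)$ for every binary Markov source $P$ of order at most $k$ and every $d\in[0,1)$.*

*(ii) If a horizon-free predictor has $\mathcal E(P,d)\ge V_P(d)$ for all such $P$ and $d$, then equality holds for all of them.*

We prove the inequality "$\ge$" in (i), and then (ii). Together they give equality in (i).

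### 5.1 Proof of the Direct Part

The map $M_\xi$ is strictly increasing in each coordinate and commutes with adding a constant. It differs from $\max v$ by at most $\xi+\ln2$.

For $0<\beta<1$, replace $h$ by $\beta h$ on the right side of (5.1). The resulting map is a contraction, with a fixed point $h_\beta$. Iterating $k$ times gives $h_\beta(s)=\beta^k\max h_\beta+O(1)$, uniformly in $\beta$. A limit point of $h_\beta-\max h_\beta$ as $\beta\uparrow1$ therefore solves (5.1).

Given two solutions, evaluating at a maximizer and at a minimizer of $h-h'$ shows that $\Gamma=\Gamma'$. By strict monotonicity, the successors of a maximizer are maximizers, so $h-h'$ is constant. Uniqueness and local boundedness imply that the normalized solution is continuous in $\xi$. Also $\Gamma_P(0)=0$. Evaluating at a minimizer of $h$ gives

$$\Gamma_P(\xi)\ge\max\{0,\ \xi+\ln\min_{s,y}P(y|s)\}.\tag{5.2}$$

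Fix $P$ and $\xi$, and put

$$v(s,y)=\ln P(y|s)+h(sy)-h(s)-\Gamma_P(\xi).$$

Then $M_\xi(v(s,\cdot))=0$ for all $s$. Write $v(s,\cdot)=(c_s+t_s,\,c_s-t_s)$. If $N(s,y)$ are the transition counts of $x_1^n$, then

$$\ln P(x_1^n)=v\cdot N+n\Gamma_P(\xi)+O(1).\tag{5.3}$$

Let $\Delta_s=N(s,0)-N(s,1)$ be the *imbalance* at $s$. For $\eta>0$, let $\psi_s(\Delta)=\eta^{-1}\ln(2\cosh(\eta t_s\Delta))$, which is at least $t_s\Delta$. Its derivative has the sign of $\Delta$ and some modulus $t\le|t_s|$. Its second derivative is $O(\eta)$. If $a$ is a majority prediction at imbalance $\Delta$, then

$$\sum_ye^{c_s+\psi_s(\Delta+(-1)^y)-\psi_s(\Delta)+\xi1\{y\ne a\}}\le e^{c_s+O(\eta)}(e^t+e^{\xi-t})\le e^{O(\eta)}.$$

The last step uses convexity in $t\in[0,|t_s|]$ and $M_\xi(v(s,\cdot))=0$.

Now sum out $x_n,x_{n-1},\dots$ in turn, as in [1]. By (5.3),

$$Ee^{\xi L_n}\le\exp\{n\Gamma_P(\xi)+O(\eta n+1/\eta)\}.$$

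Taking $\eta=n^{-1/2}$ and applying Chernoff's bound gives $\mathcal E(P,d)\ge V_P(d)$.

### 5.2 Proof of the Converse Part

Consider a predictor as in (ii). Splitting $[0,1]$ into short intervals gives $E_Pe^{\xi L_n}\le e^{n\Gamma_P(\xi)+o(n)}$ for every $P$. The decomposition before (2.1) gives $\Gamma(\theta,\xi)=\Gamma_{P_\theta}(\xi)+p(\theta)$. Hence, for all $\theta$ and all $\xi\ge0$,

$$\sum_{x_1^n}E\,e^{\theta\cdot N+\xi L_n}\le e^{n\Gamma(\theta,\xi)+o(n)},\tag{5.4}$$

where $E$ averages over the randomization of the predictor.

Fix $P$ and $\xi>0$. Put $\bar B=\{s:|t_s|\le\xi\}$, and call $B$ *admissible* if $\{s:|t_s|<\xi\}\subseteq B\subseteq\bar B$. Let $v_B(s,\cdot)$ equal $(c_s,c_s)$ on $B$ and $v(s,\cdot)$ elsewhere.

At context $s$ and prediction $a$, *rule $B$* draws $y$ with probability $e^{v_B(s,y)+\xi1\{y\ne a\}}/H$, where $H$ is the normalizer. If $s\in B$, then $H=1$ for both predictions. If $s\notin B$, then $H=1$ for the maximizer $a_s$ of $v(s,\cdot)$, and $H>1$ for the other prediction.

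Fix an admissible $B$ and $\tau\in[0,1]$. Let $R$ follow rule $\bar B$ for $\lfloor\tau n\rfloor$ steps and rule $B$ afterwards. Let $N'$ and $N''$ be the counts in the two phases. Write $o_p(n)$ for a quantity whose ratio to $n$ tends to zero in $R$-probability.

Suppose that $M_\xi(\theta(s,\cdot))=0$ for all $s$, so that $\Gamma(\theta,\xi)=0$. The left side of (5.4) is the $R$-expectation of the exponential of the left side below. Markov's inequality gives

$$(\theta-v_{\bar B})\cdot N'+(\theta-v_B)\cdot N''+\sum_t\ln H_t\le o_p(n).\tag{5.5}$$

Let $w_s$ equal $(\xi,-\xi)$ in row $s$ and zero elsewhere. The choices $\theta=v_B$ and $\theta=v_B\pm w_s$, $s\in B$, are allowed in (5.5), for every admissible $B$.

First take $\tau=1$ and $B=\bar B$. These choices show that $\sum_t\ln H_t$ and the imbalances on $\bar B$ are $o_p(n)$. Since the predictor is horizon-free, the same holds at the end of the first phase for any $\tau$. For general $B$, the first term of (5.5) is then $o_p(n)$ for each of these choices. So in the second phase, too, $\sum_t\ln H_t$ and the imbalances on $B$ are $o_p(n)$. By (5.3),

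$$\ln(dP/dR)=n\Gamma_P(\xi)-\xi L_n+o_p(n).\tag{5.6}$$

These facts also determine the loss. In a phase with rule $B$, the prediction at $s\notin B$ is $a_s$ at all but $o_p(n)$ times. Define a positive kernel $q_B$ that is uniform on $B$ and equals $e^{v(s,y)+\xi1\{y\ne a_s\}}$ elsewhere. The number of transitions $(s,y)$ in the phase is $q_B(y|s)$ times the number of visits to $s$, up to $o_p(n)$. On $B$ this follows from balance, and off $B$ from the martingale law of large numbers.

The contexts therefore occur with the stationary frequencies $\pi_B$ of $q_B$. The error rate in the phase is

$$e_B=1-\sum_s\pi_B(s)\exp\{\max_yv_B(s,y)\}.$$

Thus $L_n=nu+o_p(n)$, with $u=\tau e_{\bar B}+(1-\tau)e_B$. As $\tau$ and $B$ vary, $u$ covers the convex hull $I(\xi)$ of the numbers $e_B$. By (5.6), for every $u\in I(\xi)$ and $\epsilon>0$,

$$P\{|L_n-nu|\le\epsilon n\}\ge\exp\{-n[\xi u-\Gamma_P(\xi)]-o(n)\}.\tag{5.7}$$

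Comparing (5.7) with (5.4) gives $\Gamma_P(\xi')\ge\Gamma_P(\xi)+(\xi'-\xi)u$ for all $\xi'\ge0$. So $\Gamma_P$ is convex on $(0,\infty)$, and $I(\xi)\subseteq\partial\Gamma_P(\xi)$.

Let $\xi_i\to\xi$ from either side. Along a subsequence, one set $B$ is admissible at every $\xi_i$. By continuity it is admissible at $\xi$, and $e_B$ converges to its value there. Thus $I(\xi)$ contains both one-sided derivatives, and $I(\xi)=\partial\Gamma_P(\xi)$.

The union $I$ of these sets over $\xi>0$ is an interval, and $\sup I=1$ by (5.2). For $u\in I(\xi)$ with $u>d$, (5.7) gives

$$\mathcal E(P,d)\le\xi u-\Gamma_P(\xi)\le V_P(u).$$

If $\inf I\le d<1$, let $u\downarrow d$. The function $V_P$ is finite and convex below $1$, hence continuous, and so $\mathcal E(P,d)\le V_P(d)$. If $d<\inf I$, let $\xi\downarrow0$ to get $\mathcal E(P,d)=0\le V_P(d)$. ∎

**Remark 3.** For a memoryless source with probabilities $p\ge q$, we have $\mathcal J_P(d)=D_+(d\|q)$ and

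$$\Gamma_P(\xi)=\ln\max\{p+qe^\xi,\ \sqrt{pq}\,(1+e^\xi)\}.$$

The first term attains the maximum for $e^\xi\le\sqrt{p/q}$. So the majority predictor attains the informed exponent for $d\le\sqrt q/(\sqrt p+\sqrt q)$. By the Cauchy–Schwarz inequality, both terms are at most $\sqrt{p+qe^{2\xi}}$. Hence $V_P(d)\ge\frac12\mathcal J_P(d)$ for all $d<1$. By Remark 2, no such bound holds for first-order sources, for any predictor.

**Remark 4.** Two questions remain open. The first is the exact minimax exponent in Theorem 1 when the order is bounded in advance. The second is the analogue of Theorem 3 for larger alphabets and other losses.

## References

[1] E. Sabbag and N. Merhav, "Large deviations performance of predictors for Markov sources," manuscript, Technion, November 2003.

[2] N. Merhav and M. Feder, "Universal prediction," *IEEE Trans. Information Theory*, vol. 44, no. 6, pp. 2124–2147, 1998.

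[3] N. Merhav, M. Feder, and M. Gutman, "Some properties of sequential predictors for binary Markov sources," *IEEE Trans. Information Theory*, vol. 39, no. 3, pp. 887–892, 1993.

[4] N. Merhav, "On optimum strategies for minimizing the exponential moments of a given cost function," arXiv:1103.2882, 2011.

[5] M. Frey, J. H. Manton, and J. Zhu, "Online prediction of stochastic sequences with high probability regret bounds," arXiv:2602.16236, 2026.

[6] M. Feder and N. Merhav, "Universal composite hypothesis testing: A competitive minimax approach," *IEEE Trans. Information Theory*, vol. 48, no. 6, pp. 1504–1517, 2002.

[7] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, no. 2, pp. 212–261, 1994.

[8] V. Vovk, "A game of prediction with expert advice," *J. Computer and System Sciences*, vol. 56, no. 2, pp. 153–173, 1998.

[9] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

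[10] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Mathematics*, vol. 6, pp. 1–8, 1956.

[11] J. Abernethy, P. L. Bartlett, and E. Hazan, "Blackwell approachability and no-regret learning are equivalent," in *Proc. Conference on Learning Theory*, 2011.

[12] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. International Conference on Machine Learning*, 2003.
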